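\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\T}{\mathcal{T}}

\title{\textbf{The Golden Bandwidth of Fibonacci Boosting:\\
Sharp Thresholds, Aperiodic Schedules, and Attainable Filters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

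\begin{abstract}
Fibonacci boosting \citep{Fokoue2026} updates an ensemble by $F_{t+1}=F_t+F_{t-1}+\eta_th_t$. Its memory term grows like the powers of the golden ratio $\varphi$. We ask on how much of the spectrum of a kernel ridge base learner the step sizes alone can prevent exponential growth. For squared loss the answer is exact. Under any nonzero real schedule, the eigenvalues $s$ that escape exponential growth form a set with $\int ds/s\le6\log\varphi$, and two alternating steps attain this bound. In particular, a band $[\mu,L]$ can be protected if and only if $L/\mu\le\varphi^6=9+4\sqrt5$.

Tribonacci and higher-order boosting behave differently. A periodic nonnegative schedule protects only finitely many eigenvalues, yet an aperiodic nonnegative schedule with finitely many values protects a whole interval. At every order, a suitably stopped run approximates any continuous spectral filter on a narrow band. On a band wider than an explicit threshold, which is again $\varphi^6$ at order two, the worst-case training error has a positive floor that no horizon or nonnegative schedule removes.
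\end{abstract}

\tableofcontents

\section{Introduction and Position in the Literature}

\citet{Fokoue2026} proposes boosting with the recursion
\[
F_{t+1}=F_t+F_{t-1}+\eta_th_t,
\]
where $h_t$ is fitted to the residuals of $F_t$, along with tribonacci and higher-order versions. To offset the unstable eigenvalue $\varphi=(1+\sqrt5)/2$, that paper recommends $\eta_t=\eta_0\varphi^{-t}$. Its stability argument bounds the rescaled sequence $\varphi^{-t}F_t$. For squared loss, $F_t$ itself diverges (Remark~\ref{rem:decay}), because shrinking the steps switches off the only feedback in the algorithm.

This raises a question about the unmodified recursion: \emph{can any step sizes hold it, and over how wide a spectrum?} The usual route to stability is closed. For every step size the state update preserves volume, so no schedule makes it a contraction. The most one can ask is that nothing grows exponentially.

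\subsection{Position of the Present Paper}

Three lines of earlier work are closest to ours.

\begin{itemize}
\item \textbf{Gain margins.} A strictly causal plant with one unstable pole $p>1$ and no other obstruction can be stabilized over gains of ratio $\kappa$ exactly when $\kappa<((p+1)/(p-1))^2$. This is the theory of \citet{Tannenbaum1980}, and \citet{Wu2024} show that periodic controllers do no better. Since $p=\varphi$ gives $\varphi^6$, that number is the expected barrier for intervals. Those controllers, however, have memory of their own. We reach the barrier with a memoryless gain. Our upper bound also covers aperiodic schedules and arbitrary measurable sets, and it applies to the single trajectory that the algorithm runs.

\item \textbf{Cyclic step sizes.} \citet{Goujaud2022} analyze the heavy-ball method with cyclic steps through the trace of the product over one period, and our two-step computation follows theirs. Their memory coefficient has the opposite sign, and alternation gains nothing there on a single interval. The constant $9+4\sqrt5$ also occurs in a different problem, the convergence of Polyak's tuning on nonquadratic functions \citep{Badithela2019,Pasechnyuk2026}.

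\item \textbf{Error cancellation without inverses.} Averaging an error over a finite group underlies concatenated dynamical decoupling \citep{Khodjasteh2005} and inverse-free quantum compilation \citep{Sardharwalla2016,BoulandOzols2018}. \citet{Bouland2021} showed that approximate group elements can cancel their own errors. Our aperiodic schedule adapts their idea. The passage from Lie brackets to arbitrary filters follows the ensemble-control method of \citet{Li2006}.
\end{itemize}

Our bound on the measure of the protected set is an analogue of the inequality of \citet{Deift1983} for the energies at which a discrete Schr\"odinger operator has zero Lyapunov exponent.

\subsection{Contributions of the Present Paper}

\begin{enumerate}
\item We find the exact \emph{bandwidth} of Fibonacci boosting, $6\log\varphi$, and a schedule that attains it (Theorem~\ref{thm:main}).
\item At every order $m\ge3$ we separate periodic from aperiodic nonnegative schedules. The former never protect an interval, while the latter can (Theorem~\ref{thm:higher}).
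\item We show that stopped runs realize all filters on narrow bands and cannot fit the data on wide ones (Theorem~\ref{thm:filters}).
\end{enumerate}

\subsection{Organization of the Paper}

Section~2 reduces the algorithm to a polynomial recursion, and Section~3 gives the two schedules. Sections~4 and~5 state the results, and Section~6 lists what remains open. Complete proofs are in the appendices.

\section{Recursive Ensembles as Spectral Filters}

\subsection{Problem Setup and Notation}

Take data $(x_i,y_i)_{i=1}^n$, the loss $\frac12(z-y)^2$, and a kernel with Gram matrix $\mathbf K$. Kernel ridge regression maps a residual vector $r$ to the fitted values $Sr$, where $S=\mathbf K(\mathbf K+n\lambda I)^{-1}$. Boosting of order $m\ge2$ is
\[
F_{t+1}=F_t+\dots+F_{t-m+1}+\eta_th_t,\qquad F_t=0\quad(t\le0),
\]
with $h_t$ the ridge fit to the residuals of $F_t$. As for ordinary $L_2$ boosting \citep{Buhlmann2003}, the fitted values of $F_t$ are $f_t(S)y$ for a polynomial $f_t$ of degree at most $t$. Here
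\begin{equation}\label{eq:filter}
f_{t+1}(s)=\sum_{j=0}^{m-1}f_{t-j}(s)+\eta_ts\,\bigl(1-f_t(s)\bigr),\qquad f_t=0\quad(t\le0).
\end{equation}
On a fixed sample, the RKHS norm of $F_t$ is equivalent to $\|f_t(S)y\|$. Only the products $\eta_ts$ enter \eqref{eq:filter}, so sets of eigenvalues are naturally measured on a logarithmic scale.

\begin{definition}[Tame set and bandwidth]
A \emph{schedule} is a real sequence $(\eta_t)_{t\ge0}$ that is not identically zero. Put
\[
\rho(s)=\limsup_{t\to\infty}|f_t(s)|^{1/t},\qquad \T_\theta=\{s>0:\rho(s)\le\theta\}.
\]
The \emph{tame set} of the schedule is $\T=\T_1$. The \emph{bandwidth} of a Borel set $E\subset(0,\infty)$ is $\bw(E)=\int_E ds/s$.
\end{definition}

A schedule avoids exponential growth for every response $y$ and every smoother with spectrum in $E$ exactly when $E\subset\T$. We write $\|p\|_E=\sup_E|p|$.

\subsection{State-Space Representation}

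Let $A$ be the $m\times m$ companion matrix, with first row $(1,\dots,1)$ and ones on the subdiagonal. Then $|\det A|=1$. One eigenvalue $\varphi_m$ lies in $[\varphi,2)$, with $\varphi_2=\varphi$, and the others $\lambda_2,\dots,\lambda_m$ lie in the open unit disc \citep{Miles1960}. The generalized Fibonacci numbers $k_j=e_2^\top A^je_1$ satisfy
\begin{equation}\label{eq:k}
k_{1-m}=k_1=1,\qquad k_{2-m}=\dots=k_0=0,\qquad k_j\ge\varphi_m^{\,j-2}\quad(j\ge1).
\end{equation}
The inequality follows by induction from $k_1=1$ and $k_j=2^{j-2}$ for $2\le j\le m$.

The state $Z_t=(f_t,\dots,f_{t-m+1},1)^\top$ starts at $Z_0=e_{m+1}$ and obeys $Z_{t+1}=M(\eta_ts)Z_t$, where
\[
M(\xi)=(I+\xi N)M_0,\qquad M_0=\diag(A,1),\qquad N=e_1(e_{m+1}-e_2)^\top,\qquad N^2=0.
\]
A \emph{word} is a product $M(\eta_{T-1}s)\cdots M(\eta_0s)$ with all $\eta_j\ge0$. We view it both as a list of steps, executed from right to left, and as a matrix function of $s$. Its determinant is $\pm1$. Its \emph{linear part} is its upper left $m\times m$ block.

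\begin{remark}[Decaying steps do not help]\label{rem:decay}
Suppose that $s>0$, $\eta_0>0$, $0\le\eta_ts<1$ and $\sum\eta_t<\infty$. Then all $f_t(s)\ge0$ and $f_{t+1}\ge(1-\eta_ts)\sum_jf_{t-j}$. Induction gives
\[
f_t(s)\ge\eta_0s\,k_t\prod_{j\ge1}(1-\eta_js).
\]
So under $\eta_t=\eta_0\varphi^{-t}$ with $0<\eta_0\le1$, Fibonacci boosting grows at rate $\varphi$ at every eigenvalue $s\in(0,1)$.
\end{remark}

\section{Algorithms for Taming Recursive Ensembles}

\subsection{Algorithm 1: Alternating Fibonacci Boosting}

One step undershoots at every eigenvalue inside the band and the next overshoots. If the band is narrow enough, the pair acts as a rotation.

\begin{algorithm}[H]
\caption{Alternating Fibonacci Boosting}\label{alg:alt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} spectral bounds $0<\mu<L$; set $F_{-1}=F_0=0$
\FOR{$t=0,1,2,\dots$}
\STATE Let $\eta_t=1/L$ for even $t$ and $\eta_t=1/\mu$ for odd $t$
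\STATE Fit $h_t$ to the residuals of $F_t$ and set $F_{t+1}=F_t+F_{t-1}+\eta_th_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm 2: A Self-Correcting Schedule}

At a single eigenvalue, nonnegative steps give complete control.

\begin{proposition}[Control at one eigenvalue]\label{prop:control}
For every $m\ge2$, each real $m\times m$ matrix whose determinant is a power of $\det A$ is the linear part of some word at $s=1$.
\end{proposition}

Let $\Gamma$ be the group of signed permutation matrices with such a determinant, and let $\Gamma'=\Gamma\setminus\{I\}$. For each $\gamma\in\Gamma'$, fix a word $U_\gamma$ with linear part $\gamma$ at $s=1$. The next algorithm builds ever better inverses of these words, valid on an interval of $s$.

\begin{algorithm}[H]
\caption{Self-Correcting Schedule of Order $m$}\label{alg:self}
\begin{algorithmic}[1]
\STATE Fix $\gamma_0\in\Gamma'$ and set $V^{(0)}_\gamma=U_{\gamma^{-1}}$ for $\gamma\in\Gamma'$
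\FOR{$j=0,1,2,\dots$}
\STATE Run the steps of the word $V^{(j)}_{\gamma_0}U_{\gamma_0}$
\STATE Form $P=\prod_{\gamma\in\Gamma'}V^{(j)}_\gamma U_\gamma$, in any order
\STATE For each $\beta\in\Gamma'$, form $\prod_{\gamma\in\Gamma'}\bigl(V^{(j)}_\gamma PU_\gamma\bigr)$ with the factor $\gamma=\beta$ rightmost, and write this word as $V^{(j+1)}_\beta U_\beta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Stability Theory for Recursive Ensembles}

Define
\[
\kappa_m^\star=\Bigl(\frac{\varphi_m+1}{\varphi_m-1}\Bigr)^2.
\]
Since $\varphi+1=\varphi^2$ and $\varphi-1=\varphi^{-1}$, we have $\kappa_2^\star=\varphi^6\approx17.94$.

\begin{theorem}[Golden bandwidth]\label{thm:main}
Let $m=2$.
\begin{enumerate}
\item[(i)] (\textbf{Upper bound}) For every schedule and every $0<\theta<\varphi$,
\[
\bw(\T_\theta)\le2\log\frac{\varphi+\theta}{\varphi-\theta}.
\]
In particular, $\bw(\T)\le6\log\varphi$.
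\item[(ii)] (\textbf{Attainment}) If $L/\mu\le\varphi^6$, Algorithm~\ref{alg:alt} has $[\mu,L]\subset\T$.
\item[(iii)] (\textbf{Boundedness}) If $L/\mu<\varphi^6$, Algorithm~\ref{alg:alt} run on a slightly larger band has $\sup_t\|f_t\|_{[\mu,L]}<\infty$.
\end{enumerate}
For nonnegative schedules, the displayed bound holds at every order with $\varphi_m$ in place of $\varphi$, and gives $\bw(\T)\le\log\kappa_m^\star$.
\end{theorem}

\begin{proof}[Proof sketch]
On the imaginary axis, a flux identity forces growth at rate at least $\varphi$, whatever the steps. Polynomials that are small on a set of large bandwidth cannot grow that fast near the origin. Parts (ii) and (iii) follow from the trace of two consecutive rounds. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Golden-ratio threshold]
Some schedule makes Fibonacci boosting tame on all of $[\mu,L]$ if and only if $L/\mu\le\varphi^6$.
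\end{corollary}

For example, if $n\lambda\le(\varphi^6-1)\lambda_{\min}(\mathbf K)$, the spectrum of $S$ lies in $[\varphi^{-6},1]$, and the steps $1,\varphi^6,1,\varphi^6,\dots$ prevent exponential growth. By part (i), splitting a band into pieces gains nothing. Failure is also typical on very wide bands: under any fixed schedule, an eigenvalue drawn log-uniformly from $[\mu,L]$ is tame with probability at most $6\log\varphi/\log(L/\mu)$.

\subsection{Tribonacci and Higher Orders}

\begin{theorem}[Aperiodicity is necessary and sufficient]\label{thm:higher}
\leavevmode
\begin{enumerate}
\item[(i)] (\textbf{Periodic schedules}) If $m\ge3$, every eventually periodic nonnegative schedule has a finite tame set.
\item[(ii)] (\textbf{An aperiodic schedule}) For every $m\ge2$, Algorithm~\ref{alg:self} produces a nonnegative schedule with finitely many values and the following property. For each $\alpha>0$ there are $\kappa>1$ and $C$ such that
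\[
\|f_t\|_{[1,\kappa]}\le Ct^\alpha\qquad(t\ge1).
\]
A bound of the same form holds from every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
If a periodic product of determinant $\pm1$ has no expanding direction, its spectrum is invariant under inversion. This is an algebraic condition on $s$, and it fails at $s=0$ when $m\ge3$. Algorithm~\ref{alg:self} needs only approximate cancellations, whose errors decay geometrically from one block to the next. See Appendix~\ref{app:higher}.
\end{proof}

Dividing all steps by $\mu$ moves the band $[1,\kappa]$ to $[\mu,\kappa\mu]$.

\section{Approximation Bounds for Stopped Ensembles}

Stability is not the same as learning. With bounded steps, $f_t(s)\to1$ is impossible, since the limit of \eqref{eq:filter} would read $1=m$. We therefore let the user choose a horizon $T$, tune the steps to it, and keep only $F_T$. The worst relative training error over smoothers with spectrum in $E$ is then $\|1-f_T\|_E$.

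\begin{theorem}[Attainable filters]\label{thm:filters}
Let $m\ge2$, and let $\mathcal F$ be the set of all polynomials $f_T$, over all horizons and all nonnegative steps.
\begin{enumerate}
\item[(i)] (\textbf{Universality}) There is $\kappa_m>1$ such that $\mathcal F$ is dense in $C[\mu,\kappa_m\mu]$ for every $\mu>0$.
\item[(ii)] (\textbf{Error floor}) If $E\subset(0,\infty)$ is compact and $\bw(E)>\log\kappa_m^\star$, then
\[
\inf_{f\in\mathcal F}\|1-f\|_E>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The approximate inverses of Algorithm~\ref{alg:self} make commutators available, and these generate all odd powers of $s$. For (ii), positivity forces all steps before the last $\log_{\varphi_m}(1-f_T(-x))+O(1)$ to be small, for fixed $x>0$. This count replaces the degree $T$ in the polynomial estimate. See Appendix~\ref{app:filters}.
\end{proof}

\section{Coda: Memory, Volume, and Bandwidth}

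The golden ratio does set a stability threshold for Fibonacci boosting. It limits the spread of the base learner's spectrum, and it is reached by steps that oscillate forever.

Two constants remain undetermined. For $m\ge3$ we show only that the best bandwidth of a nonnegative schedule lies in $(0,\log\kappa_m^\star]$. For stopped runs we show only that the critical ratio for arbitrarily accurate fitting lies in $(1,\kappa_m^\star]$. Algorithm~\ref{alg:self} is an existence proof, and we make no claim that it is practical. Finally, the results concern squared loss and sets of possible eigenvalues. They do not exclude steps tuned to the exact finite spectrum of one sample.

\appendix

\section{Complete Proofs of Stability and Approximation}

The three lemmas used below are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{prop:control}}

\begin{proof}
The linear part of $M(\xi)$ is $A(\xi)=(I-\xi e_1e_2^\top)A$. Let $\mathcal G$ be the semigroup of products of the $A(\xi)$, $\xi\ge0$, that have determinant one. It suffices to show $\mathcal G=\SL_m(\R)$, since the remaining matrices are then obtained by multiplying by $A$. We use the following theorem of \citet{SanMartin1995}: \emph{a subsemigroup of $\SL_m(\R)$ that has nonempty interior and acts transitively on the projective space of $\R^m$ is the whole group.}

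\paragraph{Step 1: The Lie algebra.}
Put $b_j=A^je_1$, $c_j^\top=e_2^\top A^{-j}$ and $X_j=b_jc_j^\top$, so that $c_i^\top b_j=k_{j-i}$. By \eqref{eq:k}, the matrix $(c_i^\top b_{j+1})_{0\le i,j<m}$ is unitriangular. Hence any $m$ consecutive $b_j$ form a basis, as do any $m$ consecutive $c_j$. Also by \eqref{eq:k},
\[
[b_ic_j^\top,X_{j+1}]=b_ic_{j+1}^\top\qquad(i\le j<i+m-2).
\]
The vectors $c_i,\dots,c_{i+m-2}$ span $b_i^\perp$. So the Lie algebra generated by the $X_j$ contains $b_ic^\top$ for every $c\perp b_i$. It therefore contains all off-diagonal matrix units in the basis $b_0,\dots,b_{m-1}$, and it equals $\mathfrak{sl}_m(\R)$. By the Cayley--Hamilton theorem, applied to conjugation by $A$, the $X_j$ with $j\ge T$ have the same span for every $T$.

\paragraph{Step 2: Nonempty interior.}
We use the maximal-rank argument of \citet{Krener1974}. Write
\[
A(\xi_0)\cdots A(\xi_{T-1})=\Pi_T(\xi)A^T,\qquad \Pi_T(\xi)=(I-\xi_0X_0)\cdots(I-\xi_{T-1}X_{T-1}).
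\]
Choose $T$ and $\xi$ to maximize the rank of the differential of $\Pi_T$. We may take $T$ even and, since $\Pi_T$ is polynomial, all $\xi_j>0$. A small neighborhood of $\xi$ maps onto a submanifold of $\SL_m(\R)$. For $j\ge T$ the vector field $g\mapsto gX_j$ is tangent to it, since otherwise $\Pi_{j+1}$ would have larger rank at a point $(\xi',0,\dots,0)$. Brackets of tangent fields are tangent, so the submanifold is open by Step~1. Thus $\mathcal G$ has nonempty interior.

\paragraph{Step 3: A unipotent word.}
Let $r=\lfloor m/2\rfloor$. Let $(\xi_t)_{t\in\mathbb Z}$ have period $m$, with $(\xi_0,\dots,\xi_{m-1})$ equal to $(p_1,0,\dots,p_r,0)$, followed by one more zero if $m$ is odd. The homogeneous recursion is
\[
v_{t+1}=\sigma_t-\xi_tv_t,\qquad \sigma_t=v_t+\dots+v_{t-m+1}.
\]
An eigenvector of $u=A(\xi_m)\cdots A(\xi_1)$ with eigenvalue $\zeta$ is the state $(v_1,v_0,\dots,v_{2-m})^\top$ of a two-sided solution with $v_{t+m}=\zeta v_t$. Put $\nu=1-1/\zeta$. Then $\sigma_t=\sigma_{t-1}+\nu v_t$.

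If $\xi_{t-1}=0$, then $\sigma_{t-1}=v_t$, so $v_{t+1}=(1+\nu-\xi_t)v_t$. If also $\xi_{t+1}=0$, then $v_{t+2}=((1+\nu)^2-\xi_t\nu)v_t$. Hence $\nu$ and $v_0$ determine the solution. In particular $v_0\ne0$, and each eigenspace is a line. Going once around the period gives
\begin{equation}\label{eq:floquet}
(1-\nu)(1+\nu)^{m-2r}\prod_{j=1}^r\bigl((1+\nu)^2-p_j\nu\bigr)=1.
\end{equation}
If $\zeta=1$, the same formulas give $v_0=v_m=\sigma_{m-1}=(m-\sum_jp_j)v_0$. Therefore
\begin{equation}\label{eq:one}
1\text{ is an eigenvalue of }u\quad\Longrightarrow\quad\textstyle\sum_jp_j=m-1.
\end{equation}
Now take $p_j=2+2\cos\frac{2\pi j}{m+1}>0$. The left side of \eqref{eq:floquet} becomes $1-\nu^{m+1}$, which forces $\nu=0$. So $u$ is a single Jordan block with eigenvalue $1$. Its fixed vector $\ell$ has $e_2^\top\ell=v_0\ne0$.

\paragraph{Step 4: Transitivity.}
Replacing $p_1$ by $p_1+c$ turns $u$ into $u_c=(I-ce_1e_2^\top)u$, which lies in $\mathcal G$ for $|c|\le p_1$. By \eqref{eq:one}, $u_c-I$ is invertible for $c\ne0$. Thus $e_1$ is not in the range of $u-I$, so it is a cyclic vector for $u$.

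Consider the map $([x],c_1,\dots,c_{m-1})\mapsto[u_{c_{m-1}}\cdots u_{c_1}x]$, where the $c_i$ are now scalars. At $([\ell],0)$, its derivatives in the $c_i$ are $-v_0u^{m-1-i}e_1$ modulo $\ell$, and these form a basis of $\R^m/\R\ell$. By the implicit function theorem, $[\ell]$ has a neighborhood in which $\mathcal G$ maps any point to any other. Since $u$ is a single Jordan block, $[u^jx]\to[\ell]$ as $j\to\pm\infty$ for every $x\ne0$. To go from $[x]$ to $[y]$, take $j$ large, apply $u^j$, move from $[u^jx]$ to $[u^{-j}y]$, and apply $u^j$ again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\leavevmode
\paragraph{Part (i): Upper bound.}
We treat real schedules with $m=2$ and nonnegative schedules with any $m$ together. Fix $\theta<\theta'<\varphi_m$. The compact sets
\[
E_j=\{s\in[1/j,j]:|f_t(s)|\le j\,\theta'^{\,t}\text{ for all }t\ge0\}
\]
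increase, and their union contains $\T_\theta$. If $E_j$ has positive measure, Lemma~\ref{lem:poly} gives $|f_t(z)|\,|B_{E_j}(z)|^t\le j\,\theta'^{\,t}$ off $E_j$. By Lemma~\ref{lem:growth}, there are points $z\to0$ with $\rho(z)\ge\varphi_m$. Hence
\[
\tanh\bigl(\tfrac14\bw(E_j)\bigr)=B_{E_j}(0)\le\theta'/\varphi_m,
\qquad\text{that is,}\qquad
\bw(E_j)\le2\log\frac{\varphi_m+\theta'}{\varphi_m-\theta'}.
\]
Let $j\to\infty$ and then $\theta'\downarrow\theta$.

\paragraph{Part (ii): Attainment.}
Put $a=1-s/L$, $b=1-s/\mu$ and $\kappa=L/\mu$. Two rounds have linear part
\[
\begin{pmatrix}b&1\\1&0\end{pmatrix}\begin{pmatrix}a&1\\1&0\end{pmatrix}
=\begin{pmatrix}1+ab&b\\a&1\end{pmatrix},
\]
with determinant $1$ and trace $2+ab$. On $[\mu,L]$ we have $-(\kappa-1)^2/(4\kappa)\le ab\le0$. So the trace lies in $[-2,2]$ when $\kappa^2-18\kappa+1\le0$, which holds for $1<\kappa\le9+4\sqrt5=\varphi^6$. All eigenvalues of the two-round word then have modulus one, and its powers grow at most polynomially.

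\paragraph{Part (iii): Boundedness.}
Run the algorithm with $\mu'<\mu$ and $L'>L$, where $L'/\mu'<\varphi^6$. For $s\in[\mu,L]$ the trace stays in a compact subset of $(-2,2)$. The two-round word then has three uniformly separated eigenvalues of modulus one, so its powers are uniformly bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:higher}}\label{app:higher}

\begin{proof}
\leavevmode
\paragraph{Part (i): Periodic schedules.}
Let the schedule have period $p$ from time $t_0$ on. Let $W(s)$ be the linear part of one period and put $\chi(z,s)=\det(zI-W(s))$, so $\chi(0,s)=\pm1$. The sequence $g_j=f_{t_0+jp}$ satisfies the linear recurrence with characteristic polynomial $(z-1)\chi$. Let $Q(z,s)$, of degree $d$ in $z$, be its monic minimal polynomial over the field $\R(s)$.

By Gauss's lemma, $(z-1)\chi=Q\widetilde Q$ with both factors in $\R[s][z]$. Hence $Q(0,s)$ and $\widetilde Q(0,s)$ are constants. The Hankel determinant $\det(g_{i+j})_{0\le i,j<d}$ is a nonzero polynomial in $s$. Off its finite zero set $\mathcal Z$, $Q(\cdot,s)$ is the minimal polynomial of the numerical sequence $g_j(s)$. For such $s$, $\limsup_j|g_j(s)|^{1/j}$ is the largest modulus of a root of $Q(\cdot,s)$.

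Apply \eqref{eq:G} at $s=-x$ and let $x\downarrow0$. By continuity of roots, $Q(\cdot,0)$ has a root of modulus at least $\varphi_m^p$. Its roots are drawn, with multiplicity, from the list $1,\varphi_m^p,\lambda_2^p,\dots,\lambda_m^p$, so they include $\varphi_m^p$. Recall that $\varphi_m|\lambda_2\cdots\lambda_m|=1$.

If some $\lambda_i^p$ is omitted, the constant $|Q(0,s)|$ exceeds $1$. Then $Q(\cdot,s)$ always has a root outside the unit circle, and $\T\subset\mathcal Z$.

Otherwise $\widetilde Q$ is $1$ or $z-1$, so $\chi$ divides $Q$. For $s\in\T\setminus\mathcal Z$, all eigenvalues of $W(s)$ then have modulus at most one, and hence exactly one. Since $W(s)$ is real,
\[
\tr W(s)^j=\tr W(s)^{-j}\qquad\text{for all }j.
\]
Both sides are polynomials in $s$. At $s=0$ the left side is $(1+o(1))\varphi_m^{pj}$. The right side is $o(\varphi_m^{pj})$, because $m\ge3$ implies $|\lambda_i|>|\lambda_2\cdots\lambda_m|=1/\varphi_m$. For large $j$ the equation therefore has only finitely many solutions $s$.

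\paragraph{Part (ii): An aperiodic schedule.}
Only the steps that occur in the words $U_\gamma$ are ever used. Let $q=2|\Gamma|^2$, and apply Lemma~\ref{lem:correct} with $\epsilon$ so small that $(1+C_m\epsilon)^q\le2^\alpha$. Let $H_j$ be the largest norm of an initial segment, in execution order, of any of the words $U_\gamma$ and $V_\gamma^{(j)}$. Each $V_\beta^{(j+1)}$ is a product of at most $q$ of these words, each of norm at most $1+C_m\epsilon$. Hence $H_{j+1}\le2^\alpha H_j$.

The product of the completed blocks has norm at most $\prod_j(1+3\epsilon2^{-j})<\infty$. So during block $j$, the product of all rounds so far has norm $O(2^{\alpha j})$. Each $V^{(j)}_\gamma$ has length at least $2^j$, so block $j$ starts at a time $t\ge2^j-1$. The product of the first $t$ rounds is therefore $O(t^\alpha)$, uniformly on $[1,\kappa]$. The steps are not all zero, because $M_0^t$ grows exponentially.
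\end{proof}

\subsection{Proof of Theorem~\ref{thm:filters}}\label{app:filters}

\begin{proof}
\leavevmode
\paragraph{Part (i): Universality.}
By scaling, take $\mu=1$. Let $E=[1,\kappa_m]$ be an interval given by Lemma~\ref{lem:correct}. Let $\mathcal S$ be the closure of the set of words in the Banach algebra of continuous matrix functions on $E$. It is a semigroup, and it contains $U_\gamma^{-1}=\lim_jV_\gamma^{(j)}$.

No positive power of $A$ is orthogonal, so $U_\gamma=wM(\eta_*s)w'$ for some $\eta_*>0$ and possibly empty words $w,w'$. Thus $M(\eta_*s)^{-1}=w'U_\gamma^{-1}w\in\mathcal S$, and
\[
M(\eta s)M(\eta_*s)^{-1}=I+(\eta-\eta_*)sN\in\mathcal S\qquad(\eta\ge0).
\]
Taking powers gives $I+csN\in\mathcal S$ for every real $c$. It follows that $M_0^{-1}\in\mathcal S$.

By the Lie product formulas, $\mathfrak h=\{X:e^{cX}\in\mathcal S\text{ for all }c\in\R\}$ is a closed Lie algebra. It contains $sN$ and $sN'$, where $N'=M_0^{m-1}NM_0^{1-m}$. We have $NN'N=k_{m-1}k_{1-m}N=k_{m-1}N$, so
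\[
[s^jN,[sN,sN']]=-2k_{m-1}s^{j+2}N.
\]
Hence $s^jN\in\mathfrak h$ for all odd $j\ge1$. Odd polynomials are dense in $C(E)$, so $I+\psi N\in\mathcal S$ for every $\psi\in C(E)$. The first coordinate of $(I+\psi N)Z_0$ is $\psi$, which proves the claim.

\paragraph{Part (ii): Error floor.}
Let $g=-\log|B_E|$, with $B_E$ from Lemma~\ref{lem:poly}. Off $E$ this function is positive and superharmonic, and $g(z)=\log|z|+O(1)$ at infinity. The hypothesis says that $g(0)<\log\varphi_m$. Fix $x>0$ with $g(-x)<\log\varphi_m$. For $R>\max(x,\max E)$ put
\[
q=\frac Rx,\qquad g_R=\min_{|z|=R}g(z),\qquad\omega=\frac{g(-x)}{g_R},\qquad a=1+\frac{\log q}{\log\varphi_m}.
\]
As $R\to\infty$, $\omega a\to g(-x)/\log\varphi_m<1$. Fix $R$ with $\omega a\le1$, so that also $\omega<1$. These choices depend only on $E$ and $m$.

Take any $f_T\in\mathcal F$. In the notation of Lemma~\ref{lem:growth}(a), put
\[
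p=1-f_T,\qquad\varepsilon=\|p\|_E,\qquad H=p(-x)=1+G_T(x),\qquad H_R=1+G_T(R).
\]
Then $\varepsilon>0$ since $p(0)=1$, and we may assume $\varepsilon\le1$. Also $|p|\le H_R$ on $|z|=R$. The function $\log|p|-(g/g_R)\log(H_R/\varepsilon)$ is subharmonic on $\{|z|<R\}\setminus E$, with upper limit at most $\log\varepsilon$ at the boundary. Evaluating at $-x$ gives
\begin{equation}\label{eq:two}
\log H\le(1-\omega)\log\varepsilon+\omega\log H_R.
\end{equation}

We now bound $H_R$ without reference to $T$. Let $J=\lceil\log_{\varphi_m}(qH)\rceil$ and $T'=\max(T-J,0)$. By \eqref{eq:G}, $R\eta_j\le\varphi_m^{J+2-(T-j)}$ for $j<T$. Hence $\sum_{j<T'}R\eta_j\le\varphi_m^2/(\varphi_m-1)<5$. Induction in \eqref{eq:Grec} gives, for $t\le T'$,
\[
G_t(R)\le R\,d_t\prod_{j<t}(1+R\eta_j)\le e^5q\,G_t(x).
\]
By \eqref{eq:Grec}, each of the remaining rounds multiplies this bound on the ratio by at most $q$, and there are at most $J$ of them. So $H_R\le e^5q^{J+1}H$, which gives $\log H_R\le a\log H+C$ with $C$ depending only on $q$ and $m$. Substituting in \eqref{eq:two} and using $H\ge1$,
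\[
0\le(1-\omega a)\log H\le(1-\omega)\log\varepsilon+\omega C.
\]
Therefore $\varepsilon\ge\exp(-\omega C/(1-\omega))$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

The first lemma is the Bernstein--Walsh argument, run with the extremal function for the analytic capacity of a linear set \citep{Pommerenke1960}.

\begin{lemma}[Polynomial growth off a set]\label{lem:poly}
Let $E\subset(0,\infty)$ be compact with Lebesgue measure $|E|>0$, and put
\[
B_E(z)=\tanh\Bigl(\frac14\int_E\frac{ds}{s-z}\Bigr).
\]
Then $B_E$ is analytic off $E$, $|B_E|<1$, and $B_E(z)\sim-|E|/(4z)$ at infinity. Every polynomial $p$ of degree at most $t$ satisfies $|p(z)|\,|B_E(z)|^t\le\|p\|_E$ for $z\notin E$.
\end{lemma}

\begin{proof}
The imaginary part of the integral has modulus less than $\pi$, and $\tanh$ maps the strip $|\operatorname{Im}w|<\pi/4$ into the unit disc. The behavior at infinity is immediate. So $pB_E^t$ is bounded and analytic off $E$, including at infinity, and its modulus has upper limit at most $\|p\|_E$ at each point of $E$. Apply the maximum principle.
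\end{proof}

\begin{lemma}[Unavoidable growth]\label{lem:growth}
\leavevmode
\begin{enumerate}
\item[(a)] For nonnegative steps, $G_t(x)=-f_t(-x)$ has nonnegative coefficients, and for $x>0$,
\begin{equation}\label{eq:G}
G_t(x)\ge x\,d_t,\qquad d_t:=\sum_{j<t}k_{t-j}\eta_j\ge\sum_{j<t}\varphi_m^{\,t-j-2}\eta_j.
\end{equation}
In particular, $\rho(-x)\ge\varphi_m$ for every nonnegative schedule.
\item[(b)] If $m=2$, every real schedule has $\rho(i\tau)\ge\varphi$ for all real $\tau\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:filter},
\begin{equation}\label{eq:Grec}
G_{t+1}(x)=\sum_{j=0}^{m-1}G_{t-j}(x)+\eta_tx\,\bigl(1+G_t(x)\bigr).
\end{equation}
So all coefficients are nonnegative, and the linear one is $d_t$. Now use \eqref{eq:k}.

(b) We adapt the argument of \citet{Deift1983} to a forced recursion. Discarding initial zero steps, assume $\eta_0\ne0$. The residual $r_t=1-f_t(i\tau)$ satisfies $r_{-1}=r_0=1$ and $r_{t+1}-r_{t-1}=(1-i\tau\eta_t)r_t-1$. The flux $J_t=\operatorname{Re}(r_{t+1}\bar r_t)$ therefore obeys an identity that does not involve the steps:
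\[
J_t-J_{t-1}=|r_t|^2-\operatorname{Re}r_t.
\]
Here $J_{-1}=J_0=1$ and $J_1=1+\tau^2\eta_0^2>1$. Suppose $J_t\ge1$, and put $a=|r_t|$ and $b=|r_{t+1}|$, so that $ab\ge J_t$. Then
\[
J_{t+1}-J_{t-1}\ge a^2+b^2-a-b\ge(a+b)(\sqrt{ab}-1)\ge2(\sqrt{J_t}-1).
\]
By induction, all $J_t\ge1$, and $J_t\ge J_1$ for odd $t\ge1$. The same inequality then sends the even terms to infinity, and with them the odd terms.

Let $\Sigma_t=\sum_{j=0}^t|r_j|^2$. Since $|r_t|^2+|r_{t+1}|^2\ge2J_t$, we have $\Sigma_t/t\to\infty$. Summing the flux identity and using Cauchy--Schwarz,
\[
|r_t||r_{t+1}|\ge J_t\ge\Sigma_t-\sqrt{(t+1)\Sigma_t}=(1-o(1))\Sigma_t.
\]
With $q_t=\Sigma_t/\Sigma_{t-1}>1$, this reads $(1-1/q_t)(q_{t+1}-1)\ge1-o(1)$. In particular $\liminf q_t\ge2$. Multiplying these inequalities gives $\prod_{t=1}^T(q_t-1)^2/q_t\ge e^{-o(T)}$.

The function $\log((q-1)^2/q)$ is concave in $\log q$. Its tangent at $q=\varphi^2$ gives $(q-1)^2/q\le(q/\varphi^2)^{\sqrt5}$. Hence $\Sigma_T=\prod_{t=1}^Tq_t\ge\varphi^{2T}e^{-o(T)}$, and so $\limsup|r_t|^{1/t}\ge\varphi$.
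\end{proof}

\begin{lemma}[Self-correction]\label{lem:correct}
There is a constant $C_m$ with the following property. For every small $\epsilon>0$ there are $\kappa>1$ and a submultiplicative norm on continuous matrix functions on $[1,\kappa]$, equivalent to the uniform norm, such that for all $j\ge0$ and $\gamma\in\Gamma'$,
\[
\|V_\gamma^{(j)}U_\gamma-I\|\le3\epsilon\,2^{-j},\qquad\|U_\gamma\|,\ \|V_\gamma^{(j)}\|\le1+C_m\epsilon.
\]
\end{lemma}

\begin{proof}
Identify $\gamma\in\Gamma$ with $\diag(\gamma,1)$. Then $U_\gamma(1)$ differs from $\gamma$ only in the first $m$ entries of the last column. Conjugation by $\Omega=\diag(\omega I_m,1)$ multiplies these entries by $\omega$ and fixes $\Gamma$. Define
\[
\|X\|=\sup_{s\in[1,\kappa]}\|\Omega X(s)\Omega^{-1}\|_{\mathrm{op}}.
\]
Choosing first $\omega>0$ and then $\kappa-1$ small gives $\|U_\gamma-\gamma\|\le\epsilon$ for all $\gamma\in\Gamma'$. This proves the case $j=0$.

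Below, implied constants depend only on $m$. Suppose $V_\gamma^{(j)}U_\gamma=I+D_\gamma$ with $\|D_\gamma\|\le\delta=3\epsilon2^{-j}$. Then $V^{(j)}_\gamma=(I+D_\gamma)U_\gamma^{-1}=\gamma^{-1}+O(\epsilon)$, which gives the norm bound. With $D=\sum_{\gamma\in\Gamma'}D_\gamma$ we have $P=I+D+O(\delta^2)$, and so
\[
V_\gamma^{(j)}PU_\gamma=I+D_\gamma+\gamma^{-1}D\gamma+O(\epsilon\delta).
\]
Multiply over $\gamma\in\Gamma'$. The terms $D_\gamma$ add up to $D$, which is the conjugate belonging to the omitted identity element. Thus
\[
V_\beta^{(j+1)}U_\beta=I+\sum_{\gamma\in\Gamma}\gamma^{-1}D\gamma+O(\epsilon\delta).
\]
The last row of $D$ is zero. The sum kills its last column, since $\Gamma$ fixes no nonzero vector of $\R^m$. Every signed permutation matrix lies in $\pm\Gamma$, so the sum also turns the linear part of $D$ into a scalar matrix. Hence the sum equals $(|\Gamma|/m)(\tr D)\diag(I_m,0)$.

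Finally, $\det(I+D_\gamma)$ is $\pm1$ and close to $1$, so it equals $1$. This gives $\tr D=O(\delta^2)$. The new error is therefore $O(\epsilon\delta)$, which is at most $\delta/2$ for small $\epsilon$.
\end{proof}

\end{document}
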